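\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\IMP}{\supset}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Ax}{\mathsf{P}}
\newcommand{\nP}{\mathsf{nP}}
\newcommand{\cut}{\mathsf{cut}}

\title{The Cost of Cut-elimination\\ in Nested Sequents for Path Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nested sequent systems of Gor\'e, Postniece and Tiu for propositional modal and tense logics with path axioms are known to admit cut. We study how much a tree-shaped proof must grow when its cuts are removed.
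We show that (i) for any path axioms, $d$ exponentials suffice to reduce cuts with $d$ alternating blocks of modalities to atomic cuts, and one more removes those; (ii) for one set of six path axioms of tense logic, all $d$ exponentials are needed for every $d\geq2$, so that cut-elimination is non-elementary; and (iii) in the language with only $\Box$ and $\Diamond$, the worst-case cost, measured against the size of the proof and of its conclusion, is doubly exponential for $\mathsf{KB}$ and $\mathsf{KTB}$ and singly exponential for every other logic given by path axioms.
\end{abstract}

\section{Introduction}

Cut-elimination is the usual test of a proof system for modal logic, and nested sequents~\cite{kashima,brunnler} have made it available for many logics. Its quantitative side has received less attention. In classical logic, removing cuts costs one exponential in the propositional case. In the first-order case it costs a tower of exponentials~\cite{statman,orevkov}, whose height is governed by the quantifiers in the cut formulas~\cite{gerhardy,buss12,buss15}. Propositional modal logic lies between the two.

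Gor\'e, Postniece and Tiu~\cite{gpt} gave cut-free nested systems for tense logic with \emph{path axioms}, and Tiu, Ianovski and Gor\'e~\cite{tig} extended them to several modalities. With only $\Box$ and $\Diamond$, path axioms take the form $\Diamond^nA\IMP\Box^l\Diamond A$. Marin and Padhiar~\cite{mp} asked for a constructive cut-elimination procedure inside these systems, and gave one for the quasi-transitive case $l=0$. Uniform procedures have since appeared for intuitionistic and quantified versions~\cite{lyon,lo}. Such arguments simplify a cut one connective at a time, and the evident bound for them is a tower of exponentials. We know of no earlier work deciding whether the tower belongs to the procedures or to the propositional systems themselves. The undecidability of some multimodal logics with path axioms~\cite{bgm} does not settle this, since it also makes proofs with cuts long.

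We answer this question. Proofs are trees, their size is their number of inferences, and the \emph{rank} of a cut counts the alternating blocks of boxes and diamonds in its formula. Put $2_0(s)=s$ and $2_{j+1}(s)=2^{2_j(s)}$.
\begin{enumerate}
\item[(i)] For any path axioms, a proof of size $s$ with cuts of rank $d\geq1$ can be transformed into one of size at most $2_d(5s)$ with atomic cuts only, and into a cut-free one of size at most $2_{d+1}(5s)$ (Theorem~\ref{thm:upper}).
\item[(ii)] There are six path axioms of tense logic for which the first of these bounds is optimal for every $d\geq2$, up to a factor in front of $s$ that depends on $d$ (Theorem~\ref{thm:lower}). Hence no cut-elimination procedure for this system is elementary.
\item[(iii)] With only $\Box$ and $\Diamond$, and with $s$ also bounding the length of the conclusion, the worst-case cost is $2^{2^{s^{\Theta(1)}}}$ if the path axioms define $\mathsf{KB}$ or $\mathsf{KTB}$, and $2^{s^{\Theta(1)}}$ otherwise (Theorem~\ref{thm:modal}). This covers the whole class considered in~\cite{mp}.
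\end{enumerate}
The last exponential in (i), which removes the atomic cuts, is needed for $d=1$. We leave open whether it is needed for $d\geq2$.

Several ideas come from classical proof theory. Result (i) is a modal counterpart of Buss's cut-elimination in situ~\cite{buss15}, and its proof is a backtracking argument in the spirit of Coquand~\cite{coquand}. Result (ii) uses the shortening of inductive predicates that underlies the first-order lower bounds~\cite{orevkov,pudlak}. The difficulty is that a modal formula speaks of one point, while those arguments use the ternary relation $y+2^x=z$. We let the path axioms carry this relation.

Section~\ref{sec:prelim} fixes the systems. Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:modal} prove (i), (ii) and (iii).

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
Let $\Sigma$ be a finite alphabet in which each letter $b$ has a \emph{converse} $b^-\neq b$, with $(b^-)^-=b$. \emph{Formulas} are given by
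\[A::=p\mid\bar p\mid\top\mid\bot\mid A\wedge A\mid A\vee A\mid[b]A\mid\dia bA\qquad(b\in\Sigma).\]
The first four forms are \emph{atomic}. The negation $\bar A$ is obtained by duality, $A\IMP B$ stands for $\bar A\vee B$, and $|A|$ is the length of $A$. For a word $w=b_1\cdots b_n$ we put $w^-=b_n^-\cdots b_1^-$ and $\dia wA=\dia{b_1}\cdots\dia{b_n}A$.
\end{definition}

\begin{definition}
A \emph{frame} has a relation $R_b$ for each letter, with $R_{b^-}$ the converse of $R_b$. We write $R_w$ for the composition along $w$. The \emph{path axiom} $w\leq b$ is the schema $\dia wA\IMP\dia bA$, and its frame condition is $R_w\subseteq R_b$. For a set $\Ax$ of path axioms, a \emph{$\Ax$-frame} is a frame that satisfies all their conditions.
\end{definition}

\emph{Tense logic} is the case $\Sigma=\{u,u^-\}$. We then write $\Box=[u]$ and $\Diamond=\dia u$, and call a formula \emph{modal} if $u^-$ does not occur in it. The \emph{modal path axiom} $(l,n)$ is $\Diamond^nA\IMP\Box^l\Diamond A$. It has the frame condition of $(u^-)^lu^n\leq u$: if $xR^ly$ and $xR^nz$, then $yRz$.

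\begin{definition}
A \emph{nested sequent} $\Gamma$ is a finite rooted tree with a letter on each edge and a finite set of formulas at each node. We write $x:A\in\Gamma$ if $A$ is at node $x$. The sequent $\Gamma,x:A$ has $A$ added at $x$, and $\Gamma,x:[A]_b$ has a new $b$-child of $x$ containing $A$.

The \emph{closure} $\cl(\Gamma)$ is the least $\Ax$-frame on the nodes of $\Gamma$ in which $xR_by$ for every $b$-child $y$ of $x$. A \emph{map} of $\Gamma$ into a $\Ax$-frame is a function $h$ on the nodes with $h(x)R_bh(y)$ for every $b$-child $y$ of $x$. In a model, $h$ \emph{falsifies} $\Gamma$ if $A$ is false at $h(x)$ for all $x:A\in\Gamma$. A sequent is \emph{valid} if it is not falsified in any model on a $\Ax$-frame.
\end{definition}

A map preserves all edges of $\cl(\Gamma)$, because the inverse images of the relations of a $\Ax$-frame form a $\Ax$-frame.

\begin{figure}[t]
\[
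\mathsf{id}\ \frac{}{\Gamma,x:p,x:\bar p}\qquad
\top\ \frac{}{\Gamma,x:\top}\qquad
\cut\ \frac{\Gamma,x:A\qquad\Gamma,x:\bar A}{\Gamma}
\]
\[
\vee\ \frac{\Gamma,x:A,x:B}{\Gamma}\ (x:A\vee B\in\Gamma)\qquad
\wedge\ \frac{\Gamma,x:A\qquad\Gamma,x:B}{\Gamma}\ (x:A\wedge B\in\Gamma)
\]
\[
\Box\ \frac{\Gamma,x:[A]_b}{\Gamma}\ (x:[b]A\in\Gamma)\qquad
\Diamond\ \frac{\Gamma,y:A}{\Gamma}\ (x:\dia bA\in\Gamma,\ xR_by\text{ in }\cl(\Gamma))
\]
\caption{System $\nP$ and the cut rule}\label{fig:rules}
\end{figure}

Figure~\ref{fig:rules} shows the system $\nP$ of~\cite{gpt,tig}, written with named nodes and with the propagation condition expressed by the closure. For quasi-transitivity axioms, the rule $\Diamond$ collects the rules of the completed system of~\cite{mp}.

\begin{definition}
A \emph{derivation} is a finite tree of inferences, possibly with open leaves. A \emph{proof} has no open leaves. The \emph{size} $|\pi|$ is the number of inferences of $\pi$, and its \emph{height} is the largest number of inferences on a branch. Instances of $\mathsf{id}$ and $\top$, which we call \emph{initial}, are counted. A proof of height $h$ thus has size less than $2^h$.
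\end{definition}

\begin{definition}
Let $\E_0=\U_0$ be the set of atomic formulas. Let $\E_{k+1}$ be the closure of $\E_k\cup\U_k$ under $\wedge$, $\vee$ and diamonds, and $\U_{k+1}$ its closure under $\wedge$, $\vee$ and boxes. A derivation has \emph{rank at most $k$} if all its cut formulas are in $\E_k\cup\U_k$.
\end{definition}

A possibly infinite sequent is \emph{saturated} if it is not initial and satisfies the following conditions. With $x:A\vee B$ it contains both $x:A$ and $x:B$, and with $x:A\wedge B$ one of them. With $x:\dia bA$ it contains $y:A$ for all $y$ such that $xR_by$ in its closure, and with $x:[b]A$ for some such $y$. We recall the standard completeness argument.

\begin{proposition}\label{prop:complete}
A saturated sequent is not valid. Every valid sequent has a cut-free proof in $\nP$, and every sequent provable in $\nP+\cut$ is valid.
\end{proposition}
\begin{proof}
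If $\Gamma$ is saturated, make $p$ true at $x$ in $\cl(\Gamma)$ exactly when $x:\bar p\in\Gamma$. By induction on formulas, the identity falsifies $\Gamma$. If a fair bottom-up application of the rules does not yield a proof, then by K\"onig's lemma it has a branch whose union is saturated. Finally, each inference with a falsified conclusion has a falsified premiss.
\end{proof}

A proof of $\Gamma$ can be \emph{replayed}, inference by inference, in any sequent that contains a copy of $\Gamma$. Also, $\Gamma,x:A,x:\bar A$ has a cut-free proof of size $O(|A|)$, by induction on $A$.

\section{Syntactic Cut-elimination}\label{sec:upper}

\subsection{Certificates and Cut Reduction}

Fix $\Ax$ and $k\geq0$, and call a formula \emph{small} if it is in $\E_k\cup\U_k$. We remove all cuts of rank $k+1$ in one pass. At a cut on $A\in\E_{k+1}$, we follow the premiss containing $A$ until we have explicit witnesses for $A$. We then follow the other premiss and use these witnesses for the boxes of $\bar A$.

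\begin{definition}
Let $A\in\E_{k+1}$. If $A$ is small, $\Delta$ \emph{certifies} $x:A$ when $x:\bar A\in\Delta$. Otherwise, $\Delta$ certifies $x:A$ when
\begin{itemize}
\item $A=B\wedge C$ and $\Delta$ certifies both $x:B$ and $x:C$; or
\item $A=B\vee C$ and $\Delta$ certifies one of them; or
\item $A=\dia bB$ and $\Delta$ certifies $y:B$ for some $y$ with $xR_by$ in $\cl(\Delta)$.
\end{itemize}
\end{definition}

Certification persists when nodes and formulas are added to $\Delta$, and hence upwards in any derivation.

\begin{lemma}[Cut reduction]\label{lem:reduction}
A proof $\pi$ of rank at most $k+1$ can be transformed into a proof of the same sequent of rank at most $k$ and height at most $3|\pi|$.
\end{lemma}
\begin{proof}
We prove a stronger statement by induction on $\pi$. Let $\pi$ prove $\Gamma$, let $h$ map $\Gamma$ into $\cl(\Delta)$, and let $G$ be a set of members $x:A$ of $\Gamma$ with $A\in\E_{k+1}$, called \emph{goals}. Suppose that every other $x:A\in\Gamma$ is
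\begin{itemize}
\item \emph{present}: $h(x):A\in\Delta$; or
\item \emph{refuted}: $\bar A\in\E_{k+1}$ and $\Delta$ certifies $h(x):\bar A$.
\end{itemize}
Then $\Delta$ has a derivation of rank at most $k$ and height at most $3|\pi|$ in which every open leaf \emph{meets a goal}, that is, certifies $h(x):A$ for some $x:A\in G$. The lemma is the case where $\Delta=\Gamma$, $h$ is the identity and $G=\varnothing$.

Consider the last inference of $\pi$. If one of its principal formulas is a small goal $x:A$, first apply to $\Delta$ a cut on $h(x):A$. The premiss with $\bar A$ meets this goal and is left open. In the other premiss $x:A$ is present, and we remove it from $G$. This takes at most two cuts. A small refuted formula is present by definition. So we may assume that every small principal formula is present.

\emph{Case I: the principal formulas are present, or the inference is a cut on a small formula.} This includes the initial rules. Apply the same rule to $\Delta$ at the images of the nodes. For $\Diamond$ this is possible because $h$ preserves closure edges. For $\Box$, send the new node to the new node. The side formulas are then present, and the inductive hypothesis applies to each premiss.

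\emph{Case II: the principal formula $x:A$ is refuted and not small.} If $A=B\vee C$, both side formulas are refuted. If $A=B\wedge C$, one of them is, and we select its premiss. If $A=[b]B$, then $\Delta$ certifies $y:\bar B$ for some $y$ with $h(x)R_by$, and we send the new node to $y$. In each case we apply the inductive hypothesis to one premiss, without adding an inference.

\emph{Case III: the principal formula $x:A$ is a goal and not small.} If $A$ is a disjunction or a diamond, add the side formulas to $G$ and apply the inductive hypothesis. A leaf that meets a new goal also meets $x:A$.

If $A=B\wedge C$, apply the inductive hypothesis to the first premiss, with $x:B$ added to $G$. An open leaf $\Delta'$ that meets no old goal certifies $h(x):B$. Continue from each such $\Delta'$ by the inductive hypothesis for the second premiss, with $x:C$ added to $G$ instead. Every open leaf now meets an old goal or certifies both conjuncts, and in the latter case it meets $x:A$.

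\emph{Case IV: the inference is a cut on $x:A$, where $A\in\E_{k+1}$ is not small.} Apply the inductive hypothesis to the premiss containing $x:A$, with $x:A$ added to $G$. An open leaf $\Delta'$ that meets no old goal certifies $h(x):A$, so $x:\bar A$ is refuted with respect to $\Delta'$. Continue from each such $\Delta'$ by the inductive hypothesis for the other premiss.

In every case, a branch has at most three new inferences and passes at most once through a derivation obtained from each immediate subproof. Its length is therefore at most $3|\pi|$.
\end{proof}

\subsection{Cut-elimination Theorem}

\begin{lemma}\label{lem:atomic}
A proof $\pi$ with only atomic cuts can be transformed into a cut-free proof of the same sequent of height at most $|\pi|$.
\end{lemma}
\begin{proof}
We use induction on $\pi$, and only a final cut needs attention. Let $\rho_1$ and $\rho_2$ be the cut-free proofs obtained for $\Gamma,x:p$ and $\Gamma,x:\bar p$. Carry out the inferences of $\rho_1$ starting from $\Gamma$. A leaf that is no longer initial contains $\Gamma,x:\bar p$, so we replay $\rho_2$ there. The heights add. For a cut on a constant, use the proof of $\Gamma,x:\bot$, in which $\bot$ is never principal.
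\end{proof}

\begin{theorem}[Cut-elimination]\label{thm:upper}
Let $\Ax$ be any set of path axioms, and let $\Gamma$ have a proof in $\nP+\cut$ of size $s$ and rank at most $d$, where $d\geq1$. Then $\Gamma$ has
\begin{enumerate}
\item a proof with only atomic cuts, of height at most $2_{d-1}(5s)$ and size at most $2_d(5s)$;
\item a cut-free proof of height at most $2_d(5s)$ and size at most $2_{d+1}(5s)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $s_0=s$ and $s_{j+1}=2^{3s_j}$. By induction, $3s_j+2\leq2_j(5s)$. After $d$ applications of Lemma~\ref{lem:reduction}, the cuts are atomic and the height is at most $3s_{d-1}$. This gives the first item, and Lemma~\ref{lem:atomic} gives the second.
\end{proof}

\section{A Non-elementary Lower Bound}\label{sec:lower}

\subsection{Short Proofs with Cuts}

We first work with four letters $a,f,t,z$ and their converses. Let $\Ax_0$ consist of
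\[
a\leq t,\qquad ftt\leq t,\qquad fz\leq z,\qquad azf\leq z,\qquad azft\leq z,\qquad t^-tz\leq z.
\]
The intended model is a sequence of binary trees written in prefix notation, with $f$ for an inner vertex and $a$ for a leaf. The relation $R_t$ jumps over a subtree. The relation $R_z$ links a position with $k$ leaves remaining in its tree to the vertices of depth $k$ in the next tree.

For $n,m\geq1$, define the variable-free formulas
\begin{align*}
D&=[z]\dia f\top, & S&=[z](\dia aD\vee\dia aD),\\
T_0&=\bot, & T_{i+1}&=\dia z(S\wedge[t]T_i),\\
H_0&=T_n, & H_{j+1}&=\dia a(D\wedge H_j).
\end{align*}
Let $F_{n,m}=S\wedge H_m$, and let $A_{n,m}$ be its negation, which has length $O(n+m)$. The repeated disjunct in $S$ only serves to turn a bound on height into a bound on size.

Call $K$ \emph{progressive} in a model if $K\IMP[f]K$ and $K\IMP[a](D\IMP K)$ are true everywhere. Put $K^+=[z](K\IMP\dia tK)$.

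\begin{lemma}\label{lem:jump}
Let $K$ be progressive in a model whose frame satisfies the first five axioms of $\Ax_0$. Then $K^+$ is progressive, and $S\IMP K^+$ is true everywhere.
\end{lemma}
\begin{proof}
The formula $K^+\IMP[f]K^+$ holds by $fz\leq z$.

Suppose that $K^+$ holds at $x$, that $xR_ax'$, and that $D$ holds at $x'$. Let $x'R_zy$ with $K$ true at $y$. By $D$ there is $y_1$ with $yR_fy_1$, and $K$ holds at $y_1$. By $azf\leq z$ we have $xR_zy_1$, so $K$ holds at some $y_2$ with $y_1R_ty_2$. By $azft\leq z$ we have $xR_zy_2$, so $K$ holds at some $y_3$ with $y_2R_ty_3$. By $ftt\leq t$ we have $yR_ty_3$. Hence $K^+$ holds at $x'$.

Finally, suppose that $S$ holds at $x$, and let $xR_zy$ with $K$ true at $y$. Some $R_a$-successor of $y$ satisfies $D$, and therefore $K$. It is an $R_t$-successor by $a\leq t$.
\end{proof}

\begin{proposition}\label{prop:short}
For fixed $n\geq1$, the formulas $A_{n,m}$ have proofs in $\nP_0+\cut$ of size $O(m)$ and rank at most $n+1$.
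\end{proposition}
\begin{proof}
Let $K_0=\top$ and $K_{i+1}=K_i^+$. By Lemma~\ref{lem:jump}, each $K_i$ is progressive in every model on a $\Ax_0$-frame, and $S\IMP K_i$ is valid. So is $K_i\IMP\bar T_i$, by induction on $i$. Indeed, a point satisfying $K_{i+1}\wedge T_{i+1}$ has an $R_z$-successor satisfying $S$ and $[t]T_i$. That successor satisfies $K_i$, and hence $\dia t(K_i\wedge T_i)$.

To lower the rank, let $J_0=\top$ and
\[J_{i+1}=[z]\bigl(\bar J_i\vee(\dia t\top\wedge[t]J_i)\bigr).\]
By induction, $J_i\in\U_{i+1}$. By $t^-tz\leq z$, all $R_t$-successors of a point have the same $R_z$-successors, so they agree on $J_i$. Thus $\dia t\top\wedge[t]J_i$ is equivalent to $\dia tJ_i$, and $J_i$ is equivalent to $K_i$. The three nested sequents
\[\bar S,\,J_n\qquad\qquad\bar J_n,\,[\bar D,J_n]_a\qquad\qquad\bar J_n,\,\bar T_n\]
are therefore valid. By Proposition~\ref{prop:complete} they have cut-free proofs, which do not depend on $m$.

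To prove $A_{n,m}=\bar S\vee\bar H_m$, apply $\vee$ and cut on $J_n$. The first sequent closes one premiss, and the other contains $\bar J_n,\bar H_m$. Given $\bar J_n,\bar H_{j+1}$ at a node, apply $\Box$ and $\vee$ to obtain an $a$-child containing $\bar D,\bar H_j$, and cut on $J_n$ at this child. The second sequent closes one premiss, and the other has $\bar J_n,\bar H_j$ at the child. After $m$ such steps, the third sequent ends the proof.
\end{proof}

\subsection{Long Proofs with Atomic Cuts}

Let $B_0=a$ and $B_{k+1}=fB_kB_k$. Thus $B_k$ is the prefix code of the complete binary tree of height $k$, with one letter for each vertex. Put $N_i=2_i(m)$, $W_0=a^m$ and $W_{i+1}=B_{N_i}$. The \emph{block} $W_i$ has $N_i$ letters $a$ and ends with one of them.

The points of the frame $M$ are the positions $0,1,2,\dots$ before the letters of the infinite word
\[W_0\,z\,W_1\,z\,W_2\,z\cdots.\]
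Each position belongs to exactly one block, counting both ends of the block. In a block $W_{i+1}$, the position before a letter \emph{sits at} the corresponding vertex. Let $k(x)$ be the number of letters $a$ between $x$ and the end of its block. The relations are as follows.
\begin{itemize}
\item For $b\in\{a,f\}$, we have $xR_by$ if $y=x+1$ and the letter after $x$ is $b$.
\item We have $xR_ty$ if $x$ sits at a vertex and $y$ is the end of the code of its subtree. On the block $W_0$ we let $R_t=R_a$.
\item We have $xR_zy$ if $x$ is in some $W_i$ and $y$ sits at a vertex of depth $k(x)$ in $W_{i+1}$.
\end{itemize}

This is a $\Ax_0$-frame. The first two axioms hold by the definition of the codes. The third holds because a letter $f$ does not change $k$. For the next two, let $xR_ax'R_zyR_fy_1$. Then $k(x)=k(x')+1$, the point $y_1$ sits at the left child of the vertex of $y$, and its only $R_t$-successor sits at the right child. The last axiom holds because $R_t$ is a partial function.

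Let $e$ be the end of $W_n$. In $M$ we \emph{read $\bot$ as a variable that is true only at $e$}, and $\top$ as its negation. All rules except $\top$ remain sound under this reading.

\begin{lemma}\label{lem:model}
Under this reading, $F_{n,m}$ is true at $0$. If a subformula $\dia bB$ of $F_{n,m}$ is true at $x$, then $xR_b(x+1)$ and $B$ is true at $x+1$. If moreover $x$ is followed by a letter $a$ of $W_n$, then the subformula is $\dia aD$.
\end{lemma}
\begin{proof}
Let $x$ be in $W_i$. If $k(x)<N_i$, then $x$ has $R_z$-successors and they all sit at inner vertices. Since $e$ does not follow a letter $f$, the formula $D$ is true at $x$, while $S$ is false. In particular, $D$ is true after every letter $a$. If $k(x)=N_i$, the $R_z$-successors sit at leaves, so $S$ is true at $x$.

We claim that for $j\leq n$, the formula $T_j$ is true exactly at the end of $W_{n-j}$. This holds for $j=0$. Let $j<n$ and $xR_zy$. Then $S\wedge[t]T_j$ is true at $y$ exactly when the subtree at $y$ contains all leaves of $W_{n-j}$, that is, when $y$ sits at the root of this block. This means that $x$ is in $W_{n-j-1}$ and $k(x)=0$. Equivalently, $x$ is the end of that block, and then $y=x+1$. The claim follows.

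Consequently $H_j$ is true exactly at $m-j$, and $F_{n,m}$ is true at $0$. The diamond subformulas are $\dia f\top$, $\dia aD$, the $T_{j+1}$ and the $H_{j+1}$, and the remaining assertions hold for each of them.
\end{proof}

\begin{proposition}\label{prop:long}
Every proof of $A_{n,m}$ in $\nP_0+\cut$ with only atomic cuts has height at least $2_n(m)$ and size at least $2_{n+1}(m)$.
\end{proposition}
\begin{proof}
We select a subtree of the proof from the root upwards, together with a falsifying map $h$ into $M$ for each selected sequent. The root node is mapped to $0$. At a rule $\Box$ applied at $x$, we map the new node to $h(x)+1$, as Lemma~\ref{lem:model} allows. At a rule $\wedge$ on $[a]\bar D\wedge[a]\bar D$, we select both premisses. At any other rule with premisses, we select one falsified premiss.

Consider a maximal selected branch. It ends in a falsified initial sequent, which must have $\top$ at a node mapped to $e$. Hence, for each position before $e$, the branch applies $\Box$ at some node mapped to that position. For the $N_n$ positions followed by a letter $a$ of $W_n$, the principal formula is $[a]\bar D$. As cuts are atomic, this formula can only enter a node by a rule $\wedge$ on $[a]\bar D\wedge[a]\bar D$ at that node.

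So every maximal branch of the selected subtree passes through at least $N_n$ binary branchings. The subtree has height at least $N_n$, and at least $2^{N_n}$ leaves.
\end{proof}

\subsection{Tense Logic}

We now replace the four letters by one. Relations are coded by oriented paths, a standard device in the study of graph homomorphisms (see~\cite{fv}).

Take an auxiliary letter $o$, and number the letters $b\in\{a,f,t,z,o\}$ by $i(b)=1,\dots,5$. Define words over $\{u,u^-\}$ by
\[
Q_b=u^{i(b)+1}\,u^-\,u^{7-i(b)},\qquad V_b=uQ_b,\qquad \varphi(b)=V_bV_o^-,\qquad\varphi(b^-)=\varphi(b)^-,
\]
and extend $\varphi$ to words. Each axiom of $\Ax_0$ has the form $wc\leq b$ with $b,c\in\{a,f,t,z\}$. Let $\Ax_1$ consist of the six tense path axioms
\[\varphi(w)\,V_c\,Q_b^-\leq u\qquad\text{for }wc\leq b\text{ in }\Ax_0.\]
Let $I=\bigwedge_b\dia{Q_b^-}\top$. For formulas without converse letters, let $B\mapsto B^*$ be the translation that fixes atomic formulas, commutes with $\wedge$, $\vee$ and negation, and satisfies
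\[(\dia bB)^*=\dia{V_b}\bigl(I\wedge\dia{V_o^-}B^*\bigr).\]
Since $I\in\E_1$, it preserves the classes $\E_k$ and $\U_k$.

\begin{lemma}\label{lem:translation}
If $B$ is valid for $\Ax_0$, then $B^*$ is valid for $\Ax_1$.
\end{lemma}
\begin{proof}
In a $\Ax_1$-frame, let $xR^*_by$ if there is a point $v$ satisfying $I$ with $xR_{V_b}v$ and $yR_{V_o}v$. Then $B^*$ has the truth value that $B$ has for the relations $R^*_b$. It suffices to show that these form a $\Ax_0$-frame.

Let $wc\leq b$ be in $\Ax_0$ and let $xR^*_{wc}y$. There is $v$ satisfying $I$ with $xR_{\varphi(w)V_c}v$ and $yR_{V_o}v$. By $I$, there is $q$ with $qR_{Q_b}v$. The corresponding axiom of $\Ax_1$ gives $xR_uq$. Hence $xR_{V_b}v$, and $xR^*_by$.
\end{proof}

We turn $M$ into a tense frame $M^*$, taking $R_o$ to be the identity. For each position $x$ there are a \emph{bottom} $x^0$, a \emph{top} $x^1$, and five \emph{ports} $(x,b)$. Each port $(x,b)$ is joined to $x^1$ by its own path spelling $Q_b$. All these points \emph{belong to} $x$. We add a $u$-edge from $x^0$ to $(y,b)$ whenever $xR_by$ in $M$.

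Give bottoms level $0$, ports level $1$ and tops level $8$. This extends to all points so that every $u$-edge raises the level by one. The inner points of the paths have levels from $2$ to $7$.

\begin{lemma}\label{lem:gadget}
In $M^*$, the relation $R_{V_b}$ consists of the pairs $(x^0,y^1)$ with $xR_by$. Moreover, $M^*$ is a $\Ax_1$-frame.
\end{lemma}
\begin{proof}
Consider a walk spelling $Q_b$ from level $1$ to level $8$. Its inner points have levels from $2$ to $7$, so it stays on a single path, from some $(y,c)$ to $y^1$. To reach $y^1$, it must take the step $u^-$ of that path, from level $i(c)+2$. Its only step $u^-$ is from level $i(b)+2$, so $c=b$. A walk spelling $V_b$ gains eight levels and so starts at a bottom. The first assertion follows.

Hence a walk spelling $\varphi(w)V_cQ_b^-$ starts at some $x^0$, reaches a top $y^1$ with $xR_{wc}y$, and ends at $(y,b)$. If $wc\leq b$ is in $\Ax_0$, then $xR_by$, so the two ends of the walk are joined by a $u$-edge.
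\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\geq2$. The tense formulas $A^*_{d-1,m}$, for $m\geq1$, have length $O(m)$ and have proofs in $\nP_1+\cut$ of size $O(m)$ and rank at most $d$, with constants depending on $d$. Every proof of $A^*_{d-1,m}$ with only atomic cuts, and in particular every cut-free proof, has height at least $2_{d-1}(m)$ and size at least $2_d(m)$.
\end{theorem}
\begin{proof}
Put $n=d-1$. The short proofs are built as in Proposition~\ref{prop:short}, with cuts on $J_n^*\in\U_d$. A translated box is unfolded by a fixed number of rules $\Box$ and $\vee$, so the $a$-child in the second sequent becomes a fixed path. The three sequents are valid by Lemma~\ref{lem:translation}.

For the lower bound, read $\bot$ in $M^*$ as true only at $e^0$. Then $I$ holds at every top. By Lemma~\ref{lem:gadget}, $B^*$ is true at $x^0$ exactly when $B$ is true at $x$ in $M$. Select a subtree of the proof as in Proposition~\ref{prop:long}, mapping the root node to $0^0$ and selecting both premisses at the translation of $[a]\bar D\wedge[a]\bar D$. We have to specify the choice at rules $\Box$.

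Give each subformula occurrence of $A^*_{n,m}$ a level, by counting $+1$ for each $u$-modality above it and $-1$ for each $u^-$-modality. The occurrences of level $0$ are exactly the translations of subformula occurrences of $A_{n,m}$. By induction along a selected branch, every non-atomic formula at a node comes from an occurrence whose level is that of the image of the node.

Therefore, if $\Box$ is applied at a node mapped to a bottom $x^0$, its principal formula is some $([b]B)^*$. By Lemma~\ref{lem:model}, we can map the new node to the port $(x+1,b)$. At any other rule $\Box$ we choose any falsifying successor. It does not belong to a later position, since only steps from bottoms lead to later positions.

A maximal selected branch must reach $e^0$. So, for each $x<e$, it applies $\Box$ at a node mapped to $x^0$. The count in Proposition~\ref{prop:long} now applies unchanged.
\end{proof}

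\begin{corollary}\label{cor:tower}
The following hold for the tense path axioms $\Ax_1$.
\begin{enumerate}
\item No elementary function bounds the size of a smallest cut-free proof in terms of the size of a proof with cuts and the length of its conclusion.
\item For $1\leq k<d$, every proof of $A^*_{d-1,m}$ of rank at most $k$ has size at least $2_{d-k}(m)/5$.
\end{enumerate}
The first item also holds for the first five axioms of $\Ax_0$, in the language without converse letters.
\end{corollary}
\begin{proof}
The first item follows from Theorem~\ref{thm:lower}, as $d$ is arbitrary. For the second, a proof of size $s$ and rank at most $k$ gives $2_k(5s)\geq2_d(m)$ by Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the last assertion, cut on $K_n$ instead of $J_n$ in Proposition~\ref{prop:short}. Proposition~\ref{prop:long} applies also to the smaller system.
\end{proof}

\section{Modal Path Axioms}\label{sec:modal}

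In this section, formulas are modal and $\Ax$ is any set of modal path axioms $(l,n)$. Constants may depend on $\Ax$. Let $c_\Ax(s)$ be the least number such that every formula of length at most $s$ with a proof of size at most $s$ in $\nP+\cut$ has a cut-free proof of size at most $c_\Ax(s)$.

The axiom $(0,1)$ is trivial, $(0,0)$ is reflexivity and $(1,0)$ is symmetry. We distinguish three cases:
\begin{enumerate}
\item[(a)] every axiom of $\Ax$ has $l=0$;
\item[(b)] $(1,0)\in\Ax\subseteq\{(0,0),(0,1),(1,0)\}$, so that the logic is $\mathsf{KB}$ or $\mathsf{KTB}$;
\item[(c)] all other sets.
\end{enumerate}
A similar division governs the complexity of satisfiability for Horn modal logics~\cite{hs,mo}, and the argument for (a) adapts Ladner's loop check~\cite{ladner}. We need bounds on cut-free proofs, however, and these do not follow from the complexity of the logic: $\mathsf K$ and $\mathsf{KB}$ are both PSPACE-complete, but their costs will differ.

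\subsection{Upper Bounds}

We use two observations. First, if no closure edge increases depth by more than one, then the sequents in a cut-free derivation of $A$ have depth at most $|A|$. Indeed, the depth of a node plus the modal depth of a formula in it never exceeds the modal depth of $A$.

Second, consider the \emph{search} that applies a rule only where the corresponding condition of saturation fails, and stops at initial sequents. Each step adds a new subformula of $A$ to some node, and each node receives at most $|A|$ children. If $A$ is valid and all sequents in the search have at most $N$ nodes, then by Proposition~\ref{prop:complete} it produces a proof of height at most $N|A|+1$.

In case (b), these observations give proofs of height $2^{O(|A|\log|A|)}$.

\begin{lemma}\label{lem:forward}
In case (a), every valid formula $A$ has a cut-free proof of height $O(|A|^3)$.
\end{lemma}
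\begin{proof}
Closure edges lead from nodes to their descendants, and each is derived using only the nodes between its ends. So there is $X\subseteq\mathbb N$ such that $xRy$ exactly when $y$ is a descendant of $x$ at a distance in $X$.

A \emph{task} is a pair $(\Theta,C)$, where $C$ is a subformula of $A$ and $\Theta$ is a set of pairs $(j,B)$ of a natural number and a subformula. It describes a node created with the formula $C$, whose proper ancestors propagate $B$ to its descendants at distance $j$. A \emph{completion} of the task is a set $H$ of subformulas that
\begin{itemize}
\item contains $C$ and all $B$ with $(0,B)\in\Theta$;
\item is not initial and satisfies the saturation conditions for $\vee$ and $\wedge$;
\item contains $B$ whenever it contains $\Diamond B$, if $0\in X$.
\end{itemize}
The \emph{successors} of $H$ are the tasks $(\Theta',C')$ with $\Box C'\in H$, where
\[\Theta'=\{(j,B):(j+1,B)\in\Theta\}\cup\{(j,B):\Diamond B\in H,\ j+1\in X\}.\]
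By recursion on $r\in\mathbb N$, a task has \emph{grade} at most $r$ if each of its completions has a successor of grade less than $r$.

A task has finitely many completions. So a task without a grade has a completion none of whose successors has a grade. If $(\varnothing,A)$ had no grade, iterating this would give a saturated tree with $A$ at its root. Hence it has a grade.

Now build a proof from the root upwards. At the newest node, at most $|A|$ rules $\Diamond$, $\vee$ and $\wedge$ lead on each branch to an initial sequent or to a completion of its task. In the second case, apply $\Box$ to create a node with a task of smaller grade. The tasks $(\Theta_0,C_0),(\Theta_1,C_1),\dots$ on a branch are distinct, and it remains to show that there are $O(|A|^2)$ of them.

If $\Ax$ contains no $(0,n)$ with $n\geq2$, this follows from the bound on depth. Otherwise $X+\delta\subseteq X$ for $\delta=n-1$. Then $X$ is ultimately periodic, so the sets $Y_g=\{j\in\mathbb N:g+j\in X\}$ take a finite number $\kappa$ of values. The set $\Theta_i$ is the union of the sets $Y_{i-i'}\times\{B\}$ for which $i'<i$ and $\Diamond B$ is at the node of depth $i'$. Since $Y_g\subseteq Y_{g+\delta}$, we have $\Theta_i\subseteq\Theta_{i+\delta}$. A chain of such unions has at most $\kappa|A|+1$ members. Hence the branch has at most $\delta(\kappa|A|+1)|A|$ tasks.
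\end{proof}

Write $y\sim y'$ if $y$ and $y'$ have the same successors.

\begin{lemma}\label{lem:siblings}
In case (c), there is $K$ with the following property. In any $\Ax$-frame, if $x$ is the end of a path of length $K$, then all successors of $x$ are $\sim$-equivalent.
\end{lemma}
\begin{proof}
First, some condition $(l,n)$ with $l,n\geq1$ holds in all $\Ax$-frames. If $\Ax$ contains no such pair, there are two possibilities. It may contain $(l,0)$ with $l\geq2$. Then $xR^{l-1}y$ and $xR^lz$ give $zRx$, hence $zR^ly$ and $yRz$, so $(l-1,l)$ holds. Otherwise it contains $(1,0)$ and some $(0,n)$ with $n\geq2$, and then $(1,n-1)$ holds.

Fix such a condition $(l,n)$ and put $K=l+n$. Let $x_0R\cdots Rx_K=x$, let $xRy$ and $xRy'$, and put $x_{K+1}=y$. By symmetry, it suffices to show that every successor of $y'$ is a successor of $y$.

If $n\geq2$, the condition at $x_2$ gives $x_{l+2}Rx_{n+2}$, so $x_{l+2}R^ly$. Also $x_{l+2}R^{n-1}y'$, and the condition at $x_{l+2}$ gives the claim.

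If $n=1$, then $x_2R^ly$ and $x_2R^ly'$. By the condition at $x_2$, every successor of $x_2$ is a successor of $y'$, so $y'R^ly$. The condition at $y'$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:backward}
In case (c), every valid formula $A$ has a cut-free proof of height $|A|^{O(1)}$.
\end{lemma}
\begin{proof}
We bound the number of nodes in the search. There are polynomially many nodes of depth at most $K$. Fix a node $c$ of depth $K$, and let $L_j$ be the set of its descendants at distance $j$. By Lemma~\ref{lem:siblings}, if two nodes in the subtree of $c$ are equivalent in the closure, then so are all their children. Thus each $L_j$ lies in one $\sim$-class.

If all axioms of $\Ax$ have $n=l+1$, every closure edge increases depth by exactly one. Then at most $|A|+1$ of the $L_j$ are non-empty, and we give the nodes of $L_j$ the \emph{key} $(c,j)$.

Otherwise, fix $(l,n)\in\Ax$ with $n\neq l+1$, and let $\mu<\nu$ be the numbers $n$ and $l+1$ in increasing order. If $L_\nu$ is non-empty, take a tree path $c=y_0,\dots,y_\nu$. Both $y_{l+1}$ and $y_n$ are successors of $y_l$, so $L_\mu$ and $L_\nu$ lie in one class. Passing to children, each non-empty $L_j$ with $j\geq\nu$ lies in the class of $L_{j-(\nu-\mu)}$. We give its nodes the key $(c,j')$, where $j'$ is obtained from $j$ by subtracting $\nu-\mu$ until the result is below $\nu$. For $j<\nu$ the key is $(c,j)$.

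In both cases there are polynomially many keys, and two nodes with the same key have the same successors in every sequent that contains both. Once the search has applied $\Box$ to a formula at one of them, it never does so for that formula at the other. So at most $|A|$ nodes are created for each key.
\end{proof}

\subsection{Lower Bounds}

We use the tree-shaped clause sets introduced by Cook and Reckhow for analytic tableaux~\cite{cr,urquhart}. Symmetry allows a short modal formula to describe them.

Consider the bit strings of length at most $m$. Those of length $m$ are \emph{leaves}, and the others are \emph{inner}. A partial function $v$ from inner strings to bits \emph{misses} a leaf $\lambda$ if, for some proper prefix $y$ of $\lambda$, the value $v(y)$ is defined and differs from the bit following $y$ in $\lambda$.

\begin{lemma}\label{lem:game}
If $2^m-1$ leaves are presented one at a time, one can start from the empty function and extend it at each step so that it misses the leaf presented.
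\end{lemma}
\begin{proof}
If $v$ does not yet miss $\lambda$, take the longest proper prefix $y$ of $\lambda$ on which $v$ is undefined, and define $v(y)$ so as to miss $\lambda$. This maintains the following invariant: if $v(y)=\beta$, then $v$ is defined on all inner strings extending $y(1-\beta)$. Indeed, all longer proper prefixes of $\lambda$ point towards $\lambda$, and the invariant covers the subtrees that branch off from them. For the same reason, if there is no such $y$, then $v$ is defined on all $2^m-1$ inner strings. Each step defines at most one value, so this cannot occur in the first $2^m-1$ steps.
\end{proof}

\begin{proposition}\label{prop:single}
For every $\Ax$, we have $c_\Ax(s)\geq2^{\Omega(s/\log s)}$.
\end{proposition}
\begin{proof}
Take a variable $p_y$ for each inner string $y$. For a leaf $\lambda$, let $C_\lambda$ be the conjunction of the $m$ literals saying that each proper prefix of $\lambda$ points towards $\lambda$. The formula $\bigvee_\lambda(C_\lambda\wedge C_\lambda)$ has length $O(m2^m)$. It has a proof of that size: unfold the disjunction, then cut on the variables from the empty string downwards, following their values to a leaf.

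In a cut-free proof, select sequents from the root upwards, together with a function $v$ that is initially empty. Count a literal as false if $v$ makes it false, and count each $C_\lambda\wedge C_\lambda$ as false by stipulation. Evaluate other formulas by the usual clauses for falsity. We keep all formulas of a selected sequent false, so it is not initial. At a rule on $C_\lambda\wedge C_\lambda$, extend $v$ by Lemma~\ref{lem:game} and select both premisses. At any other rule, select one premiss whose formulas are false. Every selected branch continues through $2^m-1$ binary branchings, so the proof has size at least $2^{2^m-1}$.
\end{proof}

\begin{proposition}\label{prop:double}
In case (b), there are formulas of length $O(m^2)$, with proofs of size $O(m^2)$ and rank at most $1$, whose cut-free proofs have size at least $2^{2^m-1}$.
\end{proposition}
\begin{proof}
For $1\leq i\leq m$, put
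\begin{gather*}
G_i=r_{i-1}\IMP\bigl(\Diamond(r_i\wedge q_i)\wedge\Diamond(r_i\wedge\bar q_i)\bigr),\qquad
X_i=(q_i\wedge\Box\bar p_i)\vee(\bar q_i\wedge\Box p_i),\\
L=\bigvee_{i=1}^m\Box^{m-i}X_i,\qquad
F=r_0\wedge\bigwedge_{i=1}^m\Box^{i-1}G_i\wedge\Box^m\bigl(r_m\IMP(L\vee L)\bigr).
\end{gather*}
The required formula is $\bar F$.

\emph{The short proof.} Let $Z_0=r_0\wedge\top$ and $Z_i=r_i\wedge(\bar X_i\wedge\Diamond Z_{i-1})$. These formulas are in $\E_1$. The sequent $\bar Z_{i-1},\bar G_i,\Diamond Z_i$ is valid on symmetric frames: at a point satisfying $Z_{i-1}$ and $G_i$, choose a successor satisfying $r_i$ at which $q_i$ has the value that $p_i$ has at the given point. The argument does not depend on the second conjunct of $Z_{i-1}$. So all these sequents are substitution instances of one valid sequent, and they have cut-free proofs of size $O(m)$.

Unfold $\bar F$ at the root $x_0$ and cut on $Z_0$. The premiss with $Z_0$ closes at once. Given $\bar Z_{i-1}$ at a node $x_{i-1}$ of depth $i-1$, propagate $\bar G_i$ to it from the root and cut on $\Diamond Z_i$. The sequent above closes one premiss. In the other, $\Box$ creates a child $x_i$ containing $\bar Z_i$.

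At the end, propagate $r_m\wedge(\bar L\wedge\bar L)$ to $x_m$ and split it. The conjunct $r_m$ closes against $\bar Z_m$. Each conjunct $\Diamond^{m-i}\bar X_i$ sends $\bar X_i$ back to $x_i$ by symmetry, where it closes against $\bar Z_i$. The total size is $O(m^2)$.

\emph{The lower bound.} Take the bit strings of length at most $m$ as a frame, relating parents and children in both directions, with loops if $(0,0)\in\Ax$. Let $r_i$ be true at the strings of length $i$ and false elsewhere. At a string of length at least $i$, let $q_i$ have the value of its $i$-th bit. Given a partial function $v$, let $p_i$ have the value $v(y)$ at all extensions of a string $y$ of length $i-1$. All other values are undefined.

A literal is false if it has a value and that value is false. We stipulate that $\bar L\wedge\bar L$ is false exactly at the leaves, and use the usual clauses for the falsity of other formulas. Falsity persists when $v$ is extended. For the empty $v$, the formula $\bar F$ is false at the empty string.

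Suppose that $v$ misses $\lambda$ at its prefix of length $i-1$. All points within $m-i$ steps of $\lambda$ share its first $i$ bits, and their neighbours share its first $i-1$ bits. Hence $\bar X_i$ is false at all the former points, and $\bar L$ is false at $\lambda$.

Now select falsified sequents in a cut-free proof, together with maps into this frame. At a rule on $\bar L\wedge\bar L$, the node is mapped to a leaf. Extend $v$ by Lemma~\ref{lem:game} so as to miss that leaf, and select both premisses. At any other rule, select one falsified premiss. As in Proposition~\ref{prop:single}, the size is at least $2^{2^m-1}$.
\end{proof}

In particular, for $d=1$ the second item of Theorem~\ref{thm:upper} needs both of its exponentials. We can now classify all sets of modal path axioms.

\begin{theorem}\label{thm:modal}
Let $\Ax$ be any set of modal path axioms.
\begin{enumerate}
\item If $\Ax$ axiomatises $\mathsf{KB}$ or $\mathsf{KTB}$, then
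$2^{2^{\Omega(\sqrt s)}}\leq c_\Ax(s)\leq2^{2^{O(s\log s)}}$.
\item Otherwise, every valid modal formula has a cut-free proof of polynomial height, and
$2^{\Omega(s/\log s)}\leq c_\Ax(s)\leq2^{s^{O(1)}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The system $\nP$ depends only on the class of $\Ax$-frames, and hence only on the logic. For the first item we may therefore assume case (b), and use Proposition~\ref{prop:double} together with the bound on the height of the search. For the second, we are in case (a) or (c). The upper bounds are Lemmas~\ref{lem:forward} and~\ref{lem:backward}, and the lower bound is Proposition~\ref{prop:single}.
\end{proof}

\end{document}
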